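# *Maximal optimization in multiobjective programming by a product construction*

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Balbás, Jiménez Guerra and Núñez. It states that if a feasible point of a multiobjective program minimizes the objective composed with a strictly positive continuous linear functional, then among the operators into closed subspaces of Banach lattices that make the point a proper optimum there is one, unique up to linear homeomorphism, through which all the others factor. We obtain this operator as a product of its competitors, so that each factorization is essentially a coordinate projection. The proof uses neither duality nor compactness, and it does not need the original assumption that the objective space is separable.

2020 Math. Subject Class.: 90C29, 90C48, 46B42.

Key words: Multiobjective program. Proper optimum. Banach lattice. Bounded product. Universal property.

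## 1. INTRODUCTION

We consider programs of the form

$$\left.\begin{array}{c}\operatorname{Min} f(x)\\ x\in D\end{array}\right\}$$

whose objective $f$ takes values in an ordered Banach space $Y$. At a solution $x_0$, the value $f(x_0)$ is minimal in $f(D)$, but it need not be comparable with the other values. A suitable positive operator $T$ may nevertheless make $Tf(x_0)$ the least element of $Tf(D)$. Solutions of this kind are used in sensitivity analysis (see, for instance, [4]). It is therefore natural to look for the operator $T$ that loses the least information.

Such an operator is provided by the main theorem of [2] (Theorem 3 there), when $Y$ is separable and $x_0$ minimizes a strictly positive linear scalarization. It is constructed in a space of continuous functions on a weak\* compact set of functionals. Since it is made of scalar functionals, each vector-valued competitor has to be reduced to scalar ones before the two can be compared. This is the main work in [2]. Separability gives enough strictly positive functionals on the competitor's range, these are pulled back by the transpose, and a norming inequality for Banach lattices gives the continuity of the factorization.

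We know of no other published proof of that theorem. The closest later work is [3], where de Jeu and Jiang construct the free Banach lattice over a pre-ordered Banach space. Applied to $Y$ with the cone generated by $Y_+$ and $f(D)-f(x_0)$, their result would also give the required operator, even without separability. That route passes through a free vector lattice and its quotient by an order ideal, from which a Banach lattice must then be built.

The present proof avoids both the reduction to scalars and the free lattices. We take the vector-valued competitors themselves as the coordinates of $T$, one for each seminorm that they induce on $Y$ after normalization. The estimate needed for the factorization then says only that one coordinate is bounded by the supremum of all of them. Obtaining a universal map from a product is a classical idea, found in Samuel [6] and in Freyd's adjoint functor theorem ([5], Chapter V). Suprema of seminorms are used for free Banach lattices by Troitsky [7]. Our contribution is to observe that this idea alone proves the theorem of [2].

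Theorem 3 contains the whole proof, under a hypothesis that is necessary as well as sufficient. Theorem 5 is a complement on which Theorem 3 does not depend. Under the scalarization hypothesis, it computes the kernel of our operator and recovers the explicit operator of [2].

## 2. PRELIMINARIES AND NOTATIONS

All spaces are real, and *operator* means continuous linear map. Let $X$ and $Y$ be Banach spaces, with $Y$ ordered by a pointed closed convex cone $Y_+$. We fix $D\subset X$, $f:D\to Y$ and $x_0\in D$, and refer to the program

$$\left.\begin{array}{c}\operatorname{Min} f(x)\\ x\in D\end{array}\right\}\qquad(1).$$

In any ordered space, $u>0$ means $u\geqslant0$ and $u\neq0$. As in [2], an operator $T$ is called *positive* if $y>0$ implies $Ty>0$, and $\mathcal Y'_+$ is the set of operators $Y\to\mathbb R$ that are positive in this strict sense. We denote by $\mathcal L$ the class of closed subspaces of Banach lattices, with the induced norm and order. Their cones are pointed, closed and convex.

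The *bounded product* of a family $(E_i)$ of Banach lattices is the space of all $e=(e_i)$ with $e_i\in E_i$ and $\|e\|=\sup_i\|e_i\|<\infty$. It is a Banach lattice under the coordinatewise order and lattice operations.

The next two definitions are those of [2].

### Definition 1

Let $W$ be a Banach space ordered by a pointed closed convex cone, and let $T:Y\to W$ be a positive operator with dense range. The point $x_0$ is a *proper $(T,W)$-optimum* of (1) if $Tf(x_0)\leqslant Tf(x)$ for all $x\in D$. It is a *strongly proper* one if, in addition, $T$ is a linear homeomorphism.

### Definition 2

The triple $(x_0,T,W)$ is *maximal* for (1) if:

2.1. $W\in\mathcal L$ and $x_0$ is a proper $(T,W)$-optimum.

2.2. Whenever $W_1\in\mathcal L$ and $x_0$ is a proper $(T_1,W_1)$-optimum, there is an operator $\pi_1:W\to W_1$ with $T_1=\pi_1T$.

For brevity, we call an operator $S$ from $Y$ into a Banach lattice *admissible* if

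$$Sy>0\ \text{ for all } y>0,\qquad Sf(x_0)\leqslant Sf(x)\ \text{ for all } x\in D.$$

Thus 2.1 says exactly that $T$, regarded as a map into a Banach lattice containing $W$, is admissible and that $W=\overline{T(Y)}$. If $S$ is admissible, so is $S/c$ for every real $c>0$.

## 3. MAXIMAL OPTIMIZATION

### Theorem 3

*Let $Y$ be separable or not. A maximal triple $(x_0,T,W)$ exists if and only if an admissible operator exists. In particular, it exists if some $y_0'\in\mathcal Y'_+$ satisfies $y_0'(f(x_0))\leqslant y_0'(f(x))$ for all $x\in D$.*

*If $(x_0,T,W)$ and $(x_0,T_1,W_1)$ are both maximal, then $T_1=\Phi T$ for a linear homeomorphism $\Phi:W\to W_1$.*

### Proof

Uniqueness follows by the usual argument, as in [2]. By 2.2 there are operators $\Phi$ and $\Psi$ with $T_1=\Phi T$ and $T=\Psi T_1$. Then $\Psi\Phi$ and $\Phi\Psi$ are the identity on the dense subspaces $T(Y)$ and $T_1(Y)$ respectively, so $\Psi=\Phi^{-1}$.

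The operator of a maximal triple is admissible, and so is a functional $y_0':Y\to\mathbb R$ as in the statement. It remains to construct a maximal triple when an admissible operator exists.

Let $P\subset\mathbb R^Y$ be the set of all functions $y\mapsto\|Sy\|$ with $S$ admissible and $\|S\|\leqslant1$. Rescaling the given operator shows that $P\neq\emptyset$. For each $p\in P$ choose one such operator $S_p:Y\to E_p$ with $\|S_py\|=p(y)$ for all $y$. Let $E$ be the bounded product of the lattices $E_p$, and define

$$T:Y\to E,\qquad Ty=(S_py)_{p\in P},\qquad W=\overline{T(Y)}.$$

Then $\|T\|\leqslant1$. Since $P\neq\emptyset$ and $E$ is ordered coordinatewise, $T$ is admissible because each $S_p$ is. This proves 2.1.

Let $T_1$ and $W_1$ be as in 2.2, and take $c>\|T_1\|$. The operator $T_1/c$ is admissible and has norm at most $1$, so the function $p(y)=\|T_1y\|/c$ belongs to $P$. Hence

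$$\|T_1y\|=c\,\|S_py\|\leqslant c\,\|Ty\|\qquad(y\in Y).\tag{3.1}$$

Therefore $Ty\mapsto T_1y$ is a well-defined bounded linear map from $T(Y)$ to $W_1$. As $W_1$ is complete, it extends to an operator $\pi_1:W\to W_1$, and $T_1=\pi_1T$. This proves 2.2. ∎

### Remark 4

The admissible operators do not form a set, which is why the product is indexed by their seminorms. The selection of the $S_p$ is legitimate in ordinary set theory (ZFC). Since $P$ is a set, the collection principle gives a set containing a suitable pair $(E_p,S_p)$ for every $p\in P$, and the axiom of choice then applies.

By density, $\pi_1$ is unique. Letting $c$ decrease to $\|T_1\|$ in (3.1) gives $\|\pi_1\|\leqslant\|T_1\|$, and equality holds because $\|T\|\leqslant1$.

We now describe the maximal operator in terms of the data of (1). Let $C$ be the closed convex cone generated by $Y_+\cup(f(D)-f(x_0))$, and put

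$$d(y)=\operatorname{dist}(y,C),\qquad q(y)=\max\{d(y),d(-y)\}.$$

Up to the sign of the variable, $d$ is the canonical half-norm of [1], here for a cone that need not be pointed. Let $M$ be the set of admissible functionals $Y\to\mathbb R$ of norm at most $1$, and define

$$T_0:Y\to\ell^\infty(M),\qquad T_0y=(m(y))_{m\in M}.$$

This is the operator constructed in [2]. There its values are regarded as continuous functions on the weak\* closure of $M$, which changes neither their norm nor their order.

### Theorem 5

*Suppose that some $y_0'\in\mathcal Y'_+$ satisfies $y_0'(f(x_0))\leqslant y_0'(f(x))$ for all $x\in D$, and let $T$ be the operator constructed in the proof of Theorem 3. Then*

$$q(y)\leqslant\|T_0y\|\leqslant\|Ty\|\leqslant2q(y)\qquad(y\in Y).\tag{5.1}$$

*Consequently $\ker T=C\cap(-C)$, and $(x_0,T_0,\overline{T_0(Y)})$ is maximal.*

### Proof

By hypothesis $M\neq\emptyset$. Fix $m\in M$ and $y\in Y$. The function $d$ is sublinear, so the Hahn–Banach theorem gives a linear functional $\varphi\leqslant d$ with $\varphi(y)=d(y)$. Since $d\leqslant\|\cdot\|$ and $d$ vanishes on $C$, we have $\|\varphi\|\leqslant1$ and $\varphi\leqslant0$ on $C$. Thus $tm-(1-t)\varphi\in M$ for $0<t<1$. Evaluating at $y$ and letting $t\to0$ gives $d(y)\leqslant\|T_0y\|$. The same holds for $-y$, which proves the first inequality.

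The second inequality holds because $T_0$ is admissible and $\|T_0\|\leqslant1$, so that its seminorm belongs to $P$.

For the third, let $S$ be admissible with $\|S\|\leqslant1$. For every $z\in C$ we have $Sz\geqslant0$, hence $(Sy)^-\leqslant|S(z-y)|$, and so $\|(Sy)^-\|\leqslant\|z-y\|$. Taking the infimum over $z$, and doing the same for $-y$, we obtain

$$\|Sy\|\leqslant\|(Sy)^-\|+\|(Sy)^+\|\leqslant d(y)+d(-y)\leqslant2q(y).$$

Taking the supremum over the operators $S_p$ completes (5.1).

Since $C$ is closed, $q$ vanishes exactly on $C\cap(-C)$, which gives the kernel. Finally, (3.1) and (5.1) give $\|T_1y\|\leqslant2c\,\|T_0y\|$ for every $T_1$ as in 2.2 and every $c>\|T_1\|$. So $T_1$ factors through $T_0$, by the same extension as in Theorem 3. ∎

### Remark 6

The cone $C$ also gives the other result of [2] (Theorem 5 there). Suppose that $Y$ is separated by the continuous linear functionals $y'$ that are nonnegative on $Y_+$ and satisfy $y'(f(x_0))\leqslant y'(f(x))$ for all $x\in D$. All of them vanish on $C\cap(-C)$, so $C$ is pointed. Let $W$ be the space $Y$ ordered by $C$. Then the identity $I:Y\to W$ is a positive isometry, and $x_0$ is a strongly proper $(I,W)$-optimum.
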